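# Smoothed FedNew: A Spectral Slope Replaces the Condition Number in Federated Learning with Randomly Perturbed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate of Newton's method does not depend on the condition number $\kappa$. Methods such as FedNew try to keep this advantage in federated learning while sending only $O(d)$ numbers per round. For dissimilar clients, however, methods built from local linear solves need $\Omega(\sqrt\kappa)$ rounds in the worst case. We show that the smoothed complexity is governed by a different quantity.

Start from arbitrary positive definite local Hessians, and let each of the $n$ clients see its features through an independent Gaussian linear distortion of size $\sigma$. Let $\chi$ be the smoothed log-log slope of the clients' pooled spectrum at rank $d$. For quadratic losses and $d\gg\chi^3\log n$, with high probability, suitably tuned FedNew reduces its error by a factor $\epsilon$ in $O(n\sigma^{-2}\chi^2\log(1/\epsilon))$ rounds. An accelerated variant needs $O(n\sigma^{-2}\chi\log(1/\epsilon))$ rounds. The slope is bounded for a common power-law spectrum with a fixed exponent. For an arbitrary spectrum, it is $O(\log\kappa)$ for most choices of the number of retained features, in high dimension.

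For span methods in the limit $d\to\infty$, we prove that linear dependence on $\chi$ is necessary, and that gradient methods can still need order $\sqrt\kappa$ rounds when $\chi\le3$. The FedNew bound survives quantization. For losses whose Hessians vary by a bounded factor it holds locally, and globally if the local subproblems are solved exactly.

## 1 Introduction

We study the federated learning (FL) problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

in which each of $n\ge2$ clients holds one convex loss and exchanges messages with a parameter server (PS). We write $x^\star$ for the minimizer.

Ill-conditioning is a main reason why (1) takes many rounds. Newton's method avoids the difficulty but needs the $d\times d$ local Hessians. Elgabli et al. (2022) proposed FedNew, in which every client inverts its own shifted Hessian and uploads one vector. In their experiments it keeps pace with a method that uploads Hessians, but their analysis gives no rate.

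Behind their proposal lies a general question. *Can Hessians that never leave the clients remove the condition number, even when the clients are unlike one another?* We answer it in the framework of smoothed analysis (Spielman and Teng, 2004), where an adversary chooses the instance and a small random perturbation follows. We first review what is known.

### 1.1 First-order FL Methods

Accelerated gradient descent takes $O(\sqrt\kappa\log(1/\epsilon))$ rounds. In high dimension, no method that queries gradients of $f$ does better, even on quadratics and with randomization (Shamir, 2026). Quantization shortens the messages but leaves a polynomial dependence on $\kappa$ (Korhonen and Alistarh, 2021). Average-case analysis adapts the momentum to a spectral density (Pedregosa and Scieur, 2020), and it too concerns polynomials in the Hessian.

### 1.2 Second-order FL Methods and Their Limits

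Two routes to rates that avoid $\kappa$ are well established. The first moves curvature to the PS, at once or gradually (Alimisis et al., 2021; Safaryan et al., 2022). The second assumes that the local Hessians resemble the global one (Shamir et al., 2014; Zhang and Xiao, 2015; Hendrikx et al., 2020).

Without similarity, ADMM and related splitting methods have the worst-case guarantee $O(\sqrt\kappa\log(1/\epsilon))$ (Giselsson and Boyd, 2017; Pathak and Wainwright, 2020). Arjevani and Shamir (2015) proved a matching lower bound for a class of span methods that allows local Hessian inversions.

Three other lines of work are closest to ours.

- Projection-based solvers for consistent linear systems benefit from large angles between the clients' row spaces (Azizan-Ruhi et al., 2019; Velasevic et al., 2023). The idea that heterogeneity can help appears there.
- Sketch-and-project methods are insensitive to the largest eigenvalues, but they draw fresh sketches of the whole system (Dereziński and Rebrova, 2024).
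- Orthogonal and vector approximate message passing have exact asymptotic descriptions for rotation-invariant matrices (Ma and Ping, 2017; Rangan et al., 2019).

Our upper bounds hold in finite dimension, for fixed local data whose spectra and eigenvectors are both chosen by an adversary before the perturbation. Our contributions are the following.

(1) We identify the spectral slope $\chi$ as the parameter that controls the smoothed problem. It is always $O(\sqrt\kappa)$ and often exponentially smaller (Lemma 1). The key step is a random-matrix inequality in which $\kappa$ does not appear (Lemma 2).

(2) For $d\gg\chi^3\log n$, we prove that tuned FedNew converges on smoothed quadratics with factor $1-\Omega(\sigma^2/(n\chi^2))$ per round, with high probability. No similarity is assumed. We extend this to losses with stable Hessians (Sec. 3).

(3) We reduce $\chi^2$ to $\chi$ for quadratics. For randomly rotated Hessians with any common finitely supported spectrum, we compute the exact limiting error of the best span method, which shows that this dependence is optimal. We also give instances on which FedNew takes $O(\log(1/\epsilon))$ rounds while gradient span methods take $\Omega(\sqrt\kappa\log(1/\epsilon))$, for $\epsilon\le\kappa^{-3}$ (Sec. 4).

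(4) Under the same assumptions, we show that quantized FedNew keeps its rate on quadratics with $O(\log(dn\chi/\sigma))$ uplink bits per coordinate (Sec. 5).

## 2 Proposed Framework: Smoothed FedNew

### 2.1 Data Level: Perturbed Features

Fix integers $d\le p\le2d$ and a number $\sigma\in(0,1]$. An adversary picks positive definite matrices $A_i\in\mathbb R^{p\times p}$ and matrices $\bar G_i\in\mathbb R^{p\times d}$ with operator norm at most $1$. We then draw

$$G_i=\bar G_i+\sigma\Gamma_i,\tag{2}$$

where all entries of $\Gamma_1,\dots,\Gamma_n$ are independent $N(0,1/d)$ variables. The losses may be chosen after this draw, subject to one condition.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and for some $\gamma\ge1$,

$$\gamma^{-1}G_i^TA_iG_i\preceq\nabla^2f_i(x)\preceq\gamma\,G_i^TA_iG_i\qquad\text{for all }x\text{ and }i.\tag{3}$$

The basic case is $p=d$ and $\bar G_i=I$. For instance, suppose client $i$ runs least squares and its features pass through the miscalibration $I+\sigma\Gamma_i$. Then (3) holds with $\gamma=1$, and $A_i$ is the unperturbed Hessian. Taking $\bar G_i$ to be the first $d$ columns of $I_p$ describes a model that retains $d$ out of $p$ distorted features.

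A value $\gamma>1$ allows stable Hessians, in the spirit of Karimireddy et al. (2018). An example is a generalized linear model whose scalar loss has second derivative in $[1/\gamma,\gamma]$. Condition (3) never compares two different clients, and it does not restrict their linear terms.

### 2.2 Spectral Level: The Penalty and the Slope

List the $N=np$ eigenvalues of $A_1,\dots,A_n$ together as $\ell_1\ge\dots\ge\ell_N$, and put $\kappa=\ell_1/\ell_N$. Define $\rho>0$ and $\chi\ge1$ by

$$\sum_{j=1}^N\frac{\ell_j}{\ell_j+\rho}=d,\qquad \frac1\chi=\frac1d\sum_{j=1}^N\frac{\ell_j\rho}{(\ell_j+\rho)^2}.\tag{4}$$

Thus $\rho$ is a soft version of the $d$-th largest pooled eigenvalue. Implicit differentiation gives $\chi=-\partial\log\rho/\partial\log d$, so we call $\chi$ the *spectral slope*. The same expression occurs in ridgeless regression as the overfitting coefficient (Simon et al., 2023).

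### 2.3 Algorithm Level: One ADMM Pass per Round

We run the algorithm of Elgabli et al. (2022) with the penalty $\rho$ from (4) and with their damping parameter set to $\alpha=3\rho$.

**Algorithm 1 (FedNew).** Choose $x^0$, and set $y^{-1}=0$ and $\lambda_i^{-1}=0$. For $k=0,1,\dots$:

1. Client $i$ uploads
$$y_i^k=\big(\nabla^2f_i(x^k)+4\rho I\big)^{-1}\big(\nabla f_i(x^k)-\lambda_i^{k-1}+\rho y^{k-1}\big).\tag{5}$$
2. The PS broadcasts the average, and the model and dual variables are updated:
$$y^k=\frac1n\sum_iy_i^k,\qquad x^{k+1}=x^k-y^k,\qquad\lambda_i^k=\lambda_i^{k-1}+\rho(y_i^k-y^k).\tag{6}$$

The dual variables always sum to zero. We also consider the *exact local step*, which replaces (5) by the solution of

$$\nabla f_i(x^k-y_i^k)=\lambda_i^{k-1}+4\rho y_i^k-\rho y^{k-1}.\tag{7}$$

This is the optimality condition of a strongly convex local problem. For quadratic losses, (5) and (7) coincide.

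The penalty need not be exact. Rescaling all the $A_i$ shows that an error by a factor $\beta\ge1$ only replaces $\gamma$ by $\beta\gamma$.

## 3 Convergence Analysis

We begin with the size of the slope.

**Lemma 1.**

(i) For every integer $1\le k\le d$,
$$\chi\le\frac{2d}{k}\Big(1+\sqrt{\ell_{d-k+1}/\ell_{d+k}}\Big).$$
In particular, $\chi\le2(1+\sqrt\kappa)$. If each $A_i$ has eigenvalues $j^{-a}$ for $1\le j\le p$, with $a\ge0$, then $\chi\le4(1+2^a)$, whereas $\kappa=p^a$.

(ii) Fix any $A_1,\dots,A_n$, and let $\eta p\ge\log(3\kappa)$. For all but at most $\eta p$ integers $d\in[p/2+1,p]$, we have $\chi\le2\eta^{-1}\log(3\kappa)$.

Appendix A contains the proof. By (i), a large slope requires the pooled spectrum to fall steeply near the particular rank $d$.

A small slope does not help in the worst case. Take a hard two-client instance of Arjevani and Shamir in dimension $d_0$, and append $3d_0$ coordinates on which both losses are $\frac12\|\cdot\|^2$. The instance stays hard, while (i) gives $\chi\le8$. The next lemma shows that the perturbation removes such hidden hard blocks.

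We stack client vectors as $z=(z_1,\dots,z_n)$ and use the inner product $\langle u,z\rangle=\frac1n\sum_iu_i^Tz_i$. A vector $x\in\mathbb R^d$ is identified with $(x,\dots,x)$. Let $P$ replace every block by the average, and let $Q=I-P$. Put

$$m=257\chi,\qquad t=\frac{\sigma^2}{4096\,\gamma n\chi}.\tag{8}$$

**Lemma 2.** There is an absolute constant $c>0$ such that the following event has probability at least $1-(n+24)\exp(-cd/\chi^3)$. Every symmetric $H=\operatorname{diag}(H_1,\dots,H_n)$ whose blocks obey the bounds in (3) is invertible and satisfies

$$\rho^{-1}H+mQ\succeq tI,\qquad\rho H^{-1}+mP\succeq tI.\tag{9}$$

Appendix B contains the proof. We call this the *good event*. Classical analyses of ADMM need lower bounds on $H$ and $H^{-1}$ themselves, and the product of such bounds is at most the inverse condition number. In (9), each matrix is first augmented by one of the two ADMM residuals. Testing (9) on $z$ and on $u=Hz/\rho$ gives

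$$t\big(\|z\|^2+\|u\|^2\big)\le2\langle u,z\rangle+m\big(\|Qz\|^2+\|Pu\|^2\big).\tag{10}$$

To use (10), define the Lyapunov function

$$V^k=2\|x^k-x^\star\|^2+\|x^k-y^{k-1}-x^\star\|^2+\frac1{n\rho^2}\sum_i\|\lambda_i^{k-1}-\nabla f_i(x^\star)\|^2.\tag{11}$$

Its form is suggested by the energy argument for inertial proximal methods of Alvarez and Attouch (2001). Note that $\sqrt{V^k}$ is a norm of the deviation of the state from its fixed point.

**Lemma 3.** Suppose that Assumption 1 and the good event hold. From any state with $\sum_i\lambda_i^{k-1}=0$, one round of (7) and (6) gives

$$V^{k+1}\le\Big(1-\frac t{44m}\Big)V^k,\qquad\frac1n\sum_i\|y_i^k\|^2\le V^k.\tag{12}$$

Appendix C contains the proof. We can now state the main convergence result.

**Theorem 1.** Suppose that Assumption 1 and the good event hold, and let
$$\theta=\frac t{88m}=\Theta\Big(\frac{\sigma^2}{\gamma n\chi^2}\Big).$$

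(i) For quadratic losses and every $x^0$, FedNew satisfies $\|x^k-x^\star\|\le(1-\theta)^k\sqrt{V^0}$ for all $k$. The same holds for all losses obeying Assumption 1 if the exact local step is used.

(ii) For all losses obeying Assumption 1, FedNew with step (5) satisfies $\sqrt{V^{k+1}}\le(1-\theta/2)\sqrt{V^k}$ whenever $V^k$ is below a positive threshold. The threshold depends on the losses.

*Proof.* Part (i) follows by taking square roots in (12). For (ii), replace each $f_i$ by its second-order Taylor polynomial at $x^\star$. This changes neither $x^\star$ nor $V^k$. By continuity of the Hessians, it changes the output of (5) by $o(\sqrt{V^k})$. Lemma 3 applied to the Taylor polynomials therefore gives $\sqrt{V^{k+1}}\le(1-\theta+o(1))\sqrt{V^k}$. ∎

Fix $n$, $\sigma$ and $\gamma$. For the power-law spectra of Lemma 1(i), the contraction factor is then a constant less than one, although $\kappa$ grows polynomially with the dimension. For arbitrary spectra and the dimensions in Lemma 1(ii), it suffices to run $O(\eta^{-2}\log^2(3\kappa)\log(1/\epsilon))$ rounds. In that case the good event has high probability when $d\gg\eta^{-3}\log^3(3\kappa)$.

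## 4 Optimality Analysis

### 4.1 An Accelerated Inner Level

Computing a Newton direction means solving (1) with $f_i(x)=\frac12x^TH_ix-g_i^Tx$. For this problem we can save a factor $\chi$.

**Theorem 2.** Let the losses be quadratic, and suppose that Assumption 1 and the good event hold. There is a method in which each client uploads $2d$ numbers per round, the PS only averages, and the output after $k+1$ rounds satisfies
$$\|\hat x-x^\star\|\le2e^{-tk/4}\sqrt{V^0}.$$
Hence $O(\gamma n\sigma^{-2}\chi\log(2/\epsilon))$ rounds give error $\epsilon\sqrt{V^0}$.

*Proof.* Client $i$ keeps a vector $w_i$, initially $x^0$. It computes
$$z_i=(H_i+\rho I)^{-1}(g_i+\rho w_i),\qquad u_i=w_i-z_i=\nabla f_i(z_i)/\rho.$$
Let $D=H(H+\rho I)^{-1}$ and $M=PD+Q(I-D)$. The residual $Pu+Qz$ equals $M(w-w^\star)$, where $w_i^\star=x^\star+\nabla f_i(x^\star)/\rho$. After one round that averages $z$ and $u$, each client can compute its block of
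$$M^TM(w-w^\star)=DPu+(I-D)Qz.$$

We next bound the singular values of $M$. Take a unit vector $w'$, and put $u'=Dw'$, $z'=(I-D)w'$ and $s=\|Mw'\|$. Then $u'=Hz'/\rho$, so $\langle u',z'\rangle\ge0$ and $\frac12\le\|u'\|^2+\|z'\|^2\le1$. Also
$$s^2=\|Pu'\|^2+\|Qz'\|^2\le1,\qquad\langle u',z'\rangle=\langle Pu',Pz'\rangle+\langle Qz',Qu'\rangle\le s.$$
Now (10) gives $t/2\le2s+ms^2$. Since $mt\le1$, this forces $s\ge t/8$.

The spectrum of $M^TM$ thus lies in $[(t/8)^2,1]$. Chebyshev iteration (Golub and Varga, 1961) uses one residual of the normal equations per step and gives
$$\|w^k-w^\star\|\le2\Big(\frac{1-t/8}{1+t/8}\Big)^k\|w^0-w^\star\|.$$
Output $\hat x=Pz$ at $w^k$. The claim follows from $\|\hat x-x^\star\|\le\|w^k-w^\star\|$ and $\|w^0-w^\star\|^2\le V^0$. ∎

### 4.2 Matching Lower Bounds

Let $\nu$ be a probability measure on $[1,\kappa]$. Let $\Lambda_d$ be diagonal matrices whose entries lie in the support of $\nu$ and whose empirical spectra tend to $\nu$. Fix a unit vector $g$. With independent Haar orthogonal matrices $U_i$, put

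$$H_i=U_i^T\Lambda_dU_i,\qquad f_i(x)=\tfrac12x^TH_ix-g^Tx.$$

In this subsection, $\rho$ and $\chi$ denote the limits of (4):
$$n\int\frac{\ell}{\ell+\rho}\,d\nu=1,\qquad\frac1\chi=n\int\frac{\ell\rho}{(\ell+\rho)^2}\,d\nu.$$

A *span method* starts from the origin. Between rounds, a client may apply arbitrary functions of its own Hessian to the available vectors. All parties may form linear combinations with arbitrary, data-dependent coefficients. After $k$ rounds, the output of the PS lies in $\mathcal W_k$, where

$$\mathcal W_0=\operatorname{span}\{g\},\qquad\mathcal W_{k+1}=\operatorname{span}\{\varphi(H_i)v:\ v\in\mathcal W_k,\ i\le n,\ \varphi:\mathbb R\to\mathbb R\}.$$

This class includes FedNew, the method of Theorem 2, and methods with any number of local gradient steps. A *gradient span method* makes one local gradient evaluation per round. Its output lies in $\mathcal K_k=\operatorname{span}\{H_{i_1}\cdots H_{i_l}g:\ l\le k\}$.

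**Theorem 3.** Fix $n$, $k$ and $\nu$, and let $d\to\infty$. All limits below are in probability.

(i) These instances can be generated in the model of Sec. 2.1 with $p=d$, $A_i=\Lambda_d$ and $\sigma=1/6$. Assumption 1 then holds with $\gamma=4$ with probability tending to one.

(ii) If $\nu$ has finite support, then
$$\frac{\operatorname{dist}(x^\star,\mathcal W_k)^2}{\|x^\star\|^2}\longrightarrow\frac{n\,r^{2k+2}}{n-1+r^2},\qquad r^2=1-\frac n{(n-1)\chi}.\tag{13}$$
A method that uploads one vector per client per round attains this limit.

(iii) Let $n=2$, $\kappa\ge2$ and $\nu=\frac34\delta_1+\frac14\operatorname{Unif}[1,\kappa]$. Then $\chi\le3$, but
$$\lim_{d\to\infty}\frac{\operatorname{dist}(x^\star,\mathcal K_k)}{\|x^\star\|}\ge\frac{\exp(-5(k+1)/\sqrt\kappa)}{(\kappa+2)(k+2)}.\tag{14}$$

Appendix D contains the proof. The method in (ii) uses the trace-free correction of orthogonal approximate message passing (Ma and Ping, 2017; Rangan et al., 2019).

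On these instances, $x^0=0$ gives $V^0\le(3+\kappa^2)\|x^\star\|^2$, because $\rho\ge1$ and $\|\nabla f_i(x^\star)\|\le\kappa\|x^\star\|$. If $\chi\ge4$, then $r\ge e^{-2/\chi}$, so (13) requires $k+1\ge\frac\chi2\log(1/\epsilon)$ for relative error $\epsilon$. For fixed $n$ and $\epsilon\le1/\kappa$, Theorem 2 matches this up to a constant factor, for every such spectrum.

For the spectrum in (iii), take $\kappa$ large and $\epsilon\le\kappa^{-3}$. FedNew then needs $O(\log(1/\epsilon))$ rounds, whereas gradient span methods need $\Omega(\sqrt\kappa\log(1/\epsilon))$. So the perturbation leaves the problem hard for gradients, and the gain comes from the local solves.

## 5 Quantized FedNew

In Q-FedNew (Elgabli et al., 2022), client $i$ rounds each coordinate of $y_i^k-\hat y_i^{k-1}$ to a neighboring point of a $b$-bit grid on $[-R_i^k,R_i^k]$. Adding the result to $\hat y_i^{k-1}$ gives $\hat y_i^k$. We start from $\hat y_i^{-1}=0$ and use $\hat y_i^k$ in place of $y_i^k$ throughout (6). The range $R_i^k$ is sent as one extra scalar. We choose it between $\|y_i^k-\hat y_i^{k-1}\|_\infty$ and twice that value, so that

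$$\|\hat y_i^k-y_i^k\|\le\omega\|y_i^k-\hat y_i^{k-1}\|,\qquad\omega=\frac{4\sqrt d}{2^b-1}.$$

**Theorem 4.** In the setting of Theorem 1(i), suppose that $2^b\ge1+80\sqrt d/\theta$. For every outcome of the rounding, the quantized method satisfies $\|x^k-x^\star\|\le(1-\theta/2)^k\sqrt{V^0}$.

*Proof.* Let $a_k=(1-\theta/2)^k\sqrt{V^0}$, and let $Y^k$ and $\hat Y^k$ stack the $y_i^k$ and the $\hat y_i^k$. We prove by induction that $\sqrt{V^k}\le a_k$ and $\|\hat Y^{k-1}\|\le3a_k$. Both hold for $k=0$.

Lemma 3 gives $\|Y^k\|\le a_k$, so the error $\xi=\hat Y^k-Y^k$ has norm at most $4\omega a_k$. In the norm defined by (11), it moves the next state by $(6\|P\xi\|^2+\|Q\xi\|^2)^{1/2}$. Since $\omega\le\theta/20$,
$$\sqrt{V^{k+1}}\le(1-\theta+4\sqrt6\,\omega)a_k\le a_{k+1},\qquad\|\hat Y^k\|\le(1+4\omega)a_k\le3a_{k+1}.\qquad∎$$

## 6 Conclusion and Future Work

For high-dimensional quadratic problems with independently perturbed features, local Hessian solves replace the condition number by the spectral slope. This needs neither similar clients nor transmitted curvature. Among span methods, linear dependence on the slope is optimal.

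The guarantees concern the perturbed problem, whose minimizer may be far from the unperturbed one. They do not give a way to solve worst-case instances by adding noise. We have not optimized the constants, and we do not know whether the factor $n/\sigma^2$ is necessary. It also remains open to treat losses without stable Hessians and to extend Theorem 3 beyond span methods.

# Appendices

## A Proof of Lemma 1

Write $\delta_j=\ell_j/(\ell_j+\rho)$ and $v=\sum_j\delta_j(1-\delta_j)$, so that $\chi=d/v$.

**Part (i).** By (4),
$$S:=\sum_{j\le d}(1-\delta_j)=\sum_{j>d}\delta_j.$$
If $\delta_d\ge\frac12$, the terms with $j\le d$ give $v\ge S/2$. Otherwise the terms with $j>d$ give the same bound. Keeping $k$ terms in either expression for $S$ yields
$$S\ge\frac{k}{1+\min\{\ell_{d-k+1}/\rho,\ \rho/\ell_{d+k}\}}\ge\frac k{1+\sqrt{\ell_{d-k+1}/\ell_{d+k}}}.$$
This proves the general inequality, and $k=d$ gives the bound in terms of $\kappa$. For the power law, $\ell_j=\lceil j/n\rceil^{-a}$. With $k=\lceil d/2\rceil$ we have $d+k\le4(d-k+1)$, so the eigenvalue ratio is at most $4^a$.

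**Part (ii).** Let $\rho_d$ solve (4), for real $d$, and let $\Delta_d=\log(\rho_{d-1}/\rho_d)$. As a function of $\log\rho$, the sum $\sum_j\delta_j$ has derivative $-v$, and $|v'|\le v$. Integrating from $\log\rho_d$ to $\log\rho_{d-1}$ gives $1\le v(\rho_d)(e^{\Delta_d}-1)$. Hence $\chi\le2p\Delta_d$ whenever $\Delta_d\le1$.

From (4) we also have $\ell_N(N/d-1)\le\rho_d\le\ell_1(N/d-1)$. Summing over the integers $d\in[p/2+1,p]$ therefore gives
$$\sum_d\Delta_d\le\log\frac{\rho_{p/2}}{\rho_p}\le\log\frac{(2n-1)\kappa}{n-1}\le\log(3\kappa).$$
At most $\eta p$ of these terms exceed $\log(3\kappa)/(\eta p)\le1$. ∎

## B Proof of Lemma 2

All vector norms in this appendix are ordinary Euclidean norms, which does not affect (9). We use three published facts.

**Gordon's inequality** (Gordon, 1988; in the form of Thrampoulidis et al., 2015). Let $\Gamma\in\mathbb R^{N\times d}$, $\xi\in\mathbb R^N$ and $\zeta\in\mathbb R^d$ have independent centered Gaussian entries of equal variance. If $x$ and $v$ range over compact sets and $\psi$ is continuous, then for every $\beta$,
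$$\Pr\Big[\min_x\max_v\,(v^T\Gamma x+\psi)<\beta\Big]\le2\Pr\Big[\min_x\max_v\,(\|x\|\xi^Tv+\|v\|\zeta^Tx+\psi)\le\beta\Big].$$
No convexity is needed. We call the problem on the right the auxiliary problem.

**The Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $\xi$ has independent $N(0,1/d)$ entries, then for any square matrix $W$,
$$\Pr\big[|\xi^TW\xi-\tfrac1d\operatorname{tr}W|>\beta\big]\le2\exp\Big(-c'\min\Big\{\frac{\beta^2d^2}{\|W\|_F^2},\frac{\beta d}{\|W\|}\Big\}\Big),$$
where $c'>0$ is an absolute constant.

**The Gaussian norm bound** (Davidson and Szarek, 2001). We have $\Pr[\|\Gamma_i\|>1+\sqrt{p/d}+\beta]\le e^{-d\beta^2/2}$. Thus all $\|\Gamma_i\|\le3$, and so all $\|G_i\|\le4$, except with probability $ne^{-d/6}$.

Stack the matrices $G_i/\sigma$ into $Z=\bar Z+\Gamma\in\mathbb R^{N\times d}$. Then $\|\bar Z\|^2\le n/\sigma^2$. Put
$$C=\rho\operatorname{diag}(A_1,\dots,A_n)^{-1},\qquad s=\frac1{8\chi},\qquad b_*=\frac{8n}{\sigma^2}.$$
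By (4), $\operatorname{tr}(C+I)^{-1}=d$ and $\operatorname{tr}\,C(C+I)^{-2}=8sd$. We will show that, with high probability,

$$Z^T\big(C+\tfrac s2I\big)^{-1}Z\succeq\frac s4I,\qquad C+\frac2{sb_*}ZZ^T\succeq\frac s{4b_*}I.\tag{15}$$

**Step 1: a trace identity that holds for every mean $\bar Z$.** For $a,b>0$ define
$$X=\big(bI+\bar Z^T(C+aI)^{-1}\bar Z\big)^{-1},\qquad Y=\big(C+aI+b^{-1}\bar Z\bar Z^T\big)^{-1},$$
$$B=(C+aI)^{-1}\bar ZX=b^{-1}Y\bar Z.$$
Let $\tau_X=\frac1d\operatorname{tr}X$ and $\tau_Y=\frac1d\operatorname{tr}Y$. The definitions give

$$X\preceq b^{-1}I,\qquad Y\preceq(C+aI)^{-1},\qquad B^TB\preceq X/a,\qquad BB^T\preceq Y/b.\tag{16}$$

Taking traces in $X^{-1}X=I$ and $Y^{-1}Y=I$ gives
$$d=b\operatorname{tr}X+\operatorname{tr}\bar Z^TB,\qquad N=\operatorname{tr}\,(C+aI)Y+\operatorname{tr}\bar Z^TB.$$
Hence $d(a\tau_Y-b\tau_X)=N-d-\operatorname{tr}CY$. Define the increasing function $\phi(a)=\frac ad\operatorname{tr}(C+aI)^{-1}-1$. Bounding $Y$ from above and below, we obtain

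$$\phi(a)\le a\tau_Y-b\tau_X\le\phi\big(a+\|\bar Z\|^2/b\big).\tag{17}$$

We have $\phi(1)=0$. If $c_j$ are the eigenvalues of $C$, it follows that
$$\phi(2)=\frac1d\sum_j\frac{c_j}{(1+c_j)(2+c_j)}\ge4s,\qquad-\phi(\tfrac12)=\frac1d\sum_j\frac{c_j}{(1+c_j)(1+2c_j)}\ge4s.$$

**Step 2: the first inequality in (15).** Take $a=2$. We choose $b\ge s$ so that

$$a-\tau_X\ge s,\qquad\tau_Y-b\ge s.\tag{18}$$

If $\tau_X\le2-s$ at $b=s$, keep this $b$; then (17) gives $\tau_Y\ge2s$. Otherwise increase $b$ until $\tau_X=2-s$. Since $\tau_X\le1/b$, this happens at some $b\le1$. Then (17) gives $2\tau_Y\ge4s+b(2-s)\ge2b+3s$. In both cases (18) holds.

By (16), each of $X$, $Y$ and $B$ has operator norm at most $1/s$ and squared Frobenius norm at most $2d/s$. Let $\xi$ and $\zeta$ have $N(0,1/d)$ entries. By the Hanson–Wright inequality, the three forms $\zeta^TX\zeta$, $\xi^TY\xi$ and $\xi^TB\zeta$ are within $s/4$ of their means $\tau_X$, $\tau_Y$ and $0$, except with probability $6e^{-c'ds^3/32}$.

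The smallest eigenvalue that we must bound is
$$\min_{\|x\|=1}\max_v\ 2v^TZx-v^T(C+\tfrac s2I)v.$$
Its auxiliary objective is
$$2v^T(\bar Zx+\xi)+2\|v\|\zeta^Tx-v^T(C+\tfrac s2I)v.$$
For a unit vector $x$, choose $v=(C+aI)^{-1}(\bar Zx+\xi)$ and write $h=\|v\|$. The objective becomes
$$(\bar Zx+\xi)^T(C+aI)^{-1}(\bar Zx+\xi)+b\|x\|^2+2h\zeta^Tx+(a-\tfrac s2)h^2-b.$$
We bound this from below by minimizing over all $x\in\mathbb R^d$ with the number $h$ held fixed. By the Woodbury identity, the result is
$$(\xi^TY\xi-b)-2h\,\xi^TB\zeta+h^2\big(a-\tfrac s2-\zeta^TX\zeta\big)\ \ge\ \frac{3s}4-\frac s2h+\frac s4h^2\ \ge\ \frac s2.$$

To apply Gordon's inequality, restrict $v$ to a ball. This can only lower the original min-max. As the radius grows, the ball contains all the chosen vectors $v$ with probability tending to one. So the first inequality in (15) fails with probability at most $12e^{-c'ds^3/32}$.

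**Step 3: the second inequality in (15).** Now take $b=b_*\ge16$, so that $\|\bar Z\|^2/b\le1/8$. For $a\le1/4$, (17) gives $b\tau_X\ge a\tau_Y+4s$, and (16) gives $a\tau_Y\le1$. We choose $a\in[s/b,1/4]$ so that

$$b(\tau_X-a)\ge s,\qquad1-\tau_Y/b\ge s.\tag{19}$$

If $\tau_Y\le b(1-s)$ at $a=s/b$, keep this $a$; then $b(\tau_X-a)\ge3s$. Otherwise increase $a$ until $\tau_Y=b(1-s)$. This happens before $a=1/4$, where $\tau_Y\le4$. At that point $ab\le1/(1-s)\le2$, and so
$$b\tau_X\ge ab(1-s)+4s\ge ab+2s.$$
In both cases (19) holds.

By (16), the matrices $bX$, $Y/b$ and $B$ obey the same norm bounds as in Step 2. Their three forms are again within $s/4$ of their means, with the same failure probability.

This time the smallest eigenvalue is
$$\min_{\|v\|=1}\max_x\ 2v^TZx+v^TCv-\tfrac{sb}2\|x\|^2.$$
Gordon's inequality for $\Gamma^T$ gives the auxiliary objective
$$2x^T(\bar Z^Tv+\zeta)+2\|x\|\xi^Tv+v^TCv-\tfrac{sb}2\|x\|^2.$$
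Choose $x=(\bar Z^Tv+\zeta)/b$ and write $h=b\|x\|$. Multiplied by $b$, the objective equals
$$\|\bar Z^Tv+\zeta\|^2+b\,v^T(C+aI)v+2h\xi^Tv+(1-\tfrac s2)h^2-ab.$$
Minimizing over all $v\in\mathbb R^N$ with $h$ fixed, and using (19), bounds this from below by
$$b(\zeta^TX\zeta-a)-2h\,\xi^TB\zeta+h^2\big(1-\tfrac s2-\xi^TY\xi/b\big)\ \ge\ \frac{3s}4-\frac s2h+\frac s4h^2\ \ge\ \frac s2.$$
The truncation argument of Step 2 gives the second inequality in (15), with the same failure probability.

**Step 4: returning to the Hessians.** Assume (15) and $\|G_i\|\le4$ for all $i$. Together these fail with probability at most $(n+24)e^{-cd/\chi^3}$. Let $H^\circ$ have blocks $H_i^\circ=G_i^TA_iG_i$, which are almost surely invertible.

Given $z$, let $\bar z$ be the average of its blocks, and let $w$ stack the vectors $G_iz_i$. Then
$$z^TH^\circ z/\rho=w^TC^{-1}w,\qquad\|\sigma Z\bar z-w\|^2\le16\|Qz\|^2.$$
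For any vector $w'$, the minimum over $w$ of $w^TC^{-1}w+\frac2s\|w'-w\|^2$ is $w'^T(C+\frac s2I)^{-1}w'$. Taking $w'=\sigma Z\bar z$ and using (15),
$$z^TH^\circ z/\rho+256\chi\|Qz\|^2\ge\frac{\sigma^2s}4\|\bar z\|^2=\frac{\sigma^2}{32n\chi}\|Pz\|^2.$$
Adding $\chi\|Qz\|^2$ to both sides proves the first inequality in (9) for $H^\circ$ and $\gamma=1$.

Given $u$, put $v_i=A_iG_i(H_i^\circ)^{-1}u_i$, so that $G_i^Tv_i=u_i$. Then
$$v^TCv=\rho u^T(H^\circ)^{-1}u,\qquad\|Z^Tv\|^2=\frac{b_*}8\|Pu\|^2,\qquad\|v\|^2\ge\frac{\|u\|^2}{16}.$$
The second inequality in (15) now gives
$$\rho u^T(H^\circ)^{-1}u+2\chi\|Pu\|^2\ge\frac{\sigma^2}{4096\,n\chi}\|u\|^2.$$

Finally, (3) implies $H\succeq H^\circ/\gamma$ and $H^{-1}\succeq(H^\circ)^{-1}/\gamma$. This gives (9) for all admissible $H$ at once. ∎

## C Proof of Lemma 3

Put
$$z_i=x^k-y_i^k-x^\star,\qquad u_i=\frac{\nabla f_i(x^k-y_i^k)-\nabla f_i(x^\star)}\rho,\qquad\mu_i^k=\frac{\lambda_i^k-\nabla f_i(x^\star)}\rho.$$
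Then $u_i=H_iz_i/\rho$, where $H_i=\int_0^1\nabla^2f_i(x^\star+\beta z_i)\,d\beta$ obeys (3). So (10) applies, and $\langle u,z\rangle\ge0$.

Abbreviate $e=x^{k+1}-x^\star$, $y=y^k$, $\Delta=y^k-y^{k-1}$ and $q=Qz$. Equation (7) reads $u_i=\mu_i^{k-1}+4y_i^k-y^{k-1}$. Together with (6) and $P\mu^{k-1}=0$, this gives
$$Pz=e,\qquad Pu=3y+\Delta,\qquad\mu^{k-1}=\mu^k+q,\qquad Qu=\mu^k-3q.$$
In this notation,
$$V^k=2\|e+y\|^2+\|e+\Delta\|^2+\|\mu^k+q\|^2,\qquad V^{k+1}=2\|e\|^2+\|e-y\|^2+\|\mu^k\|^2.$$
Expanding the squares,
$$\begin{aligned}\mathcal D:=V^k-V^{k+1}&=2\langle e,3y+\Delta\rangle+\|y\|^2+\|\Delta\|^2+2\langle\mu^k,q\rangle+\|q\|^2\\&=2\langle u,z\rangle+\|y\|^2+\|\Delta\|^2+7\|q\|^2.\end{aligned}$$
The second claim follows, because $\frac1n\sum_i\|y_i^k\|^2=\|y\|^2+\|q\|^2\le\mathcal D\le V^k$.

For the first claim, note that $\|Pu\|^2\le10(\|y\|^2+\|\Delta\|^2)$. Hence (10) gives $t(\|z\|^2+\|u\|^2)\le10m\mathcal D$. Moreover,
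$$V^{k+1}\le4\|e\|^2+2\|y\|^2+2\|Qu\|^2+18\|q\|^2\le4(\|z\|^2+\|u\|^2)+3\mathcal D.$$
Therefore $V^k\le(40m/t+4)\mathcal D\le44(m/t)\mathcal D$. ∎

## D Proof of Theorem 3

**Part (i).** We may order the entries of $\Lambda_d$ decreasingly. Choose the $\bar G_i$ to be independent Haar matrices, and then draw (2). Let $U_i$ be the Gram–Schmidt orthonormalization of the rows of $G_i$. The law of $G_i$ is invariant under right multiplication by orthogonal matrices, so the $U_i$ are independent and Haar.

With probability tending to one, all singular values of each $G_i$ lie in $[\frac12,\frac32]$. Let $E_j$ project onto the first $j$ coordinates. The first $j$ rows of $G_i$ and of $U_i$ span the same space, so
$$\tfrac14U_i^TE_jU_i\preceq G_i^TE_jG_i\preceq\tfrac94U_i^TE_jU_i.$$
Since $\Lambda_d$ is a nonnegative combination of the $E_j$, (3) holds with $\gamma=4$.

**Passing to the limit.** Independent Haar conjugates of bounded matrices with limiting spectra are asymptotically free (Collins and Śniady, 2006). That is, normalized traces of polynomials in the $H_i$ converge in probability to the traces $\tau$ of the same polynomials in free self-adjoint variables $h_i$ with law $\nu$. By joint rotation invariance, $g^TWg-\frac1d\operatorname{tr}W\to0$ for each such polynomial $W$. Uniform polynomial approximation lets us include the inverse of $\sum_iH_i$.

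A *word* is a product $a_1\cdots a_l$, where $a_j$ is a centered function of $h_{i_j}$ and consecutive indices differ. The empty word is $1$. Freeness implies that words with different index sequences are orthogonal in $L^2(\tau)$. For equal index sequences, the inner product is the product of the inner products of the factors (Nica and Speicher, 2006, Lecture 5).

Build words from the nonconstant orthonormal polynomials of $\nu$. For finitely supported $\nu$, the words of length at most $k$, evaluated at the $H_i$ and applied to $g$, span $\mathcal W_k$. In case (iii), the words of total degree at most $k$ span $\mathcal K_k$ in the same way. Both families are finite, and their Gram matrices tend to the identity. Thus the distance from $x^\star$ to either space converges to the $L^2(\tau)$ distance from
$$T=n\Big(\sum_ih_i\Big)^{-1}$$
to the span of the corresponding words. Likewise, $\|x^\star\|\to\|T\|_2$.

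**Part (ii).** Set
$$c_i=1-\frac{n\rho}{n-1}(h_i+\rho)^{-1}.$$
The definitions of $\rho$ and $\chi$ give $\tau(c_i)=0$ and $(n-1)\tau(c_i^2)=r^2<1$. Starting from $w^0=1$ and $w_i^0=0$, define

$$w_i^{l+1}=-c_i(w^l-w_i^l),\qquad w^{l+1}=\sum_iw_i^{l+1}.\tag{20}$$

Then $(-1)^lw^l$ is the sum of all words $c_{i_1}\cdots c_{i_l}$. For $l\ge1$ there are $n(n-1)^{l-1}$ of them, so $\|w^l\|_2^2=\frac n{n-1}r^{2l}$. The series $S=\sum_lw^l$ and $S_i=\sum_lw_i^l$ therefore converge in $L^2(\tau)$.

Summing (20) gives $(1-c_i)S_i=-c_iS$. Since $S=1+\sum_iS_i$,
$$1=\Big(1+\sum_ic_i(1-c_i)^{-1}\Big)S=\frac{n-1}{n\rho}\Big(\sum_ih_i\Big)S.$$
We conclude that, for every $\nu$,

$$T=\frac{n-1}\rho\sum_{l\ge0}w^l.\tag{21}$$

The projection of $T$ onto the words of length at most $k$ is the partial sum over $l\le k$. Its squared relative error is
$$\frac{\frac n{n-1}\sum_{l>k}r^{2l}}{1+\frac n{n-1}\sum_{l\ge1}r^{2l}}=\frac{n\,r^{2k+2}}{n-1+r^2}.$$
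Applying (20) to $g$, with $H_i$ in place of $h_i$, computes this partial sum with one upload per client per round.

**Part (iii).** The equation for $\rho$ gives $\frac13\le\frac1{1+\rho}\le\frac12$, so $1\le\rho\le2$. The atom at $1$ then gives $1/\chi\ge2\cdot\frac34\cdot\frac29=\frac13$.

Project orthogonally onto the functions of $h_1$. By (21), $T$ projects to $2/(h_1+\rho)$. Any combination of words of total degree at most $k$ projects to a polynomial $\pi(h_1)$ of degree at most $k$. Since $\|x^\star\|\le1$, it suffices to bound
$$\epsilon=\big\|\pi-2/(\ell+\rho)\big\|_{L^2(\nu)}$$
from below.

The polynomial $q(\ell)=(\ell+\rho)\pi(\ell)-2$ has degree at most $k+1$ and satisfies $q(-\rho)=-2$. Its norm in $L^2(\operatorname{Unif}[1,\kappa])$ is at most $2(\kappa+2)\epsilon$. Map $[1,\kappa]$ affinely onto $[-1,1]$. The point $-\rho$ goes to $-y$, where $1\le y\le1+6/(\kappa-1)$. By Laplace's integral formula, the Legendre polynomials satisfy
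$$|P_j(-y)|\le\big(y+\sqrt{y^2-1}\big)^j\le e^{j\sqrt{2(y-1)}}\le e^{5j/\sqrt\kappa}.$$
Expand $q$ in the orthonormal basis $\sqrt{2j+1}\,P_j$. The Cauchy–Schwarz inequality and the identity $\sum_{j=0}^{k+1}(2j+1)=(k+2)^2$ give
$$2\le2(\kappa+2)\,\epsilon\,(k+2)\,e^{5(k+1)/\sqrt\kappa},$$
which is (14). ∎
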